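# Sharp load-independent bounds for a fixed-point iteration with pentadiagonal beam matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-point iteration for the finite difference beam equation $\phi''''=f(\phi)$, where $f$ is positive, nonincreasing and $C^1$. Estimates based on the norm of the inverse pentadiagonal matrix grow linearly with the load. We show that, as the mesh size $h$ tends to zero, the spectral radius of the Jacobian at the solution has a limit of at most $2$ for clamped-free ends. For clamped-clamped ends the limit is at most $4$ if $f$ is convex, and it can be arbitrarily large otherwise. Examples show that both constants are best possible. They determine the best worst-case local convergence factor of relaxation with preassigned parameters. For convex $f$, one fixed relaxation parameter gives convergence from an explicit starting vector, at a rate independent of $f$ and $h$, whenever $h^4|f'(0)|\le38$. The order $h^{-4}$ of this load range is optimal for the stability of a fixed relaxation.

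**Keywords.** pentadiagonal matrices, nonlinear beam equation, fixed point method, relaxation, sharp constants

## 1 Introduction

Finite difference models of beams lead to banded, near Toeplitz matrices. Kurmanbek, Erlangga and Amanbek [1] found explicit inverses of two such pentadiagonal matrices and used their norms to analyze a fixed-point iteration. The same approach is applied to seven-diagonal matrices in [2] and to tridiagonal matrices in [3].

We consider the equation
$$\phi''''=f(\phi)\quad\text{in }(0,1),\qquad \phi(0)=\phi'(0)=0, \tag{1}$$
with one of two conditions at the right end:

1. Clamped-free (CF): $\phi''(1)=\phi'''(1)=0$.
2. Clamped-clamped (CC): $\phi(1)=\phi'(1)=0$.

A *law* is a $C^1$ function $f:[0,\infty)\to(0,\infty)$ with $f'\le0$. The case studied in [1] is *Grob's law* of swelling pressure, $f(t)=Ke^{-t}$ (see [4, 5]).

The scheme of [1] is $A\boldsymbol u=h^4f(\boldsymbol u)$, with $A\in\mathbb R^{n\times n}$ and $n\ge5$. The interior rows of $A$ have the stencil $(1,-4,6,-4,1)$, and the first two rows begin with $(7,-4,1)$ and $(-4,6,-4,1)$. For CF, $h=1/n$ and the last two rows end with $(1,-4,5,-2)$ and $(2,-4,2)$. For CC, $h=1/(n+1)$ and the last two rows mirror the first two. Put
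$$F(\boldsymbol u)=h^4A^{-1}f(\boldsymbol u),\qquad J(\boldsymbol u)=-F'(\boldsymbol u)=h^4A^{-1}\operatorname{diag}(-f'(u_j)),$$
and consider the iteration
$$\boldsymbol u^{\ell+1}=(1-\omega)\boldsymbol u^\ell+\omega F(\boldsymbol u^\ell),\qquad 0<\omega\le1. \tag{2}$$

For Grob's law and $\omega=1$, convergence is proved in [1] when $h^4K\|A^{-1}\|<1$. With the norm estimates given there, this means roughly $K<8$ for CF and $K<384$ for CC. The authors observe convergence outside this range and call for further work on the bounds. For a piecewise linear contact force with prescribed end displacements and moments, Serry, Peterson and Liu [6] give a shifted iteration that converges for every stiffness $K$, with factor $K/(K+32)$. Applying the classical analysis of Richardson's method [7] to (2) with the norms in [1] also gives a factor whose distance from $1$ has order $1/K$. We know of no earlier estimate for (2) that is uniform in the load.

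In this paper we determine how far such estimates can be improved. Let $\rho_n(f)$ be the spectral radius of $J$ at the discrete solution, and let $\rho(f)=\lim_{n\to\infty}\rho_n(f)$. We prove that
$$\text{CF: }\ \sup_{f}\rho(f)=2,\qquad\qquad \text{CC: }\ \sup_{f\text{ convex}}\rho(f)=4,\quad \sup_f\rho(f)=\infty .$$
For Grob's law we obtain, on every grid,
$$\rho_n\le2+\tfrac32h^2\sqrt K\ \ \text{(CF)},\qquad \rho_n\le3+e^{3hK^{1/4}}\ \ \text{(CC)}.$$
We then derive the optimal relaxation parameters and a convergence theorem for loads up to order $h^{-4}$.

The CF bound uses a weighted Cauchy–Schwarz inequality, as in Schur's test. The CC bound uses a discrete version of the subwronskians from the oscillation theory of fourth-order equations (see Leighton and Nehari [8] and Barrett [9]). One of them serves as a test vector for the nonlinear system.

Section 2 collects preliminary results. Sections 3 and 4 treat the two boundary conditions, and Section 5 treats the relaxed iteration. Section 6 evaluates the bounds, and Section 7 concludes.

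## 2 Preliminaries

We use two facts from [1]: $A^{-1}$ has positive entries in both cases, and $A$ is symmetric positive definite for CC. Inequalities between vectors are entrywise.

Set $(L,\tau)=(1,0)$ for CF and $(L,\tau)=(\frac12,2)$ for CC. Let $x_j=jh$ and $m=\lfloor L/h\rfloor$. For $1\le j\le m$, put $w_j=1$ if $x_j<L$ and $w_j=\frac12$ if $x_j=L$. For CC, a symmetric vector ($u_j=u_{n+1-j}$) is identified with its first $m$ entries.

We extend a vector by $u_0=0$ and $u_{-1}=u_1$, and write
$$u_i'=u_i-u_{i-1},\qquad u_i''=u'_{i+1}-u_i',\qquad u_i'''=u_i''-u''_{i-1}.$$
For CF, we define $u_{n+1}$ and $u_{n+2}$ by $u_n''=0$ and $u''_{n+1}=u''_{n-1}$. In both cases $(A\boldsymbol u)_i=u'''_{i+1}-u'''_i$ for $1\le i\le m$.

Let $T$ be the $m\times m$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(3,2,\dots,2,t_m)$. Here $t_m=1$ for CF. For CC, $t_m=3$ if $x_m=L$ and $t_m=2$ otherwise. The matrix $T$ is symmetric positive definite.

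**Lemma 2.1.** *Let $A\boldsymbol u=\boldsymbol z$, with $\boldsymbol z$ symmetric for CC. For $1\le i\le m$ and $0\le s<m$,*
$$(T\boldsymbol u')_i=-u_i'''=\sum_{j=i}^m w_jz_j,\qquad u_s''=u_m''+\sum_{j=s+1}^m w_j(j-s)z_j. \tag{3}$$
*Moreover $u_i=\sum_{j=1}^m\Gamma_{ij}w_jz_j$, where, with $\xi_r=r-\frac12$,*
$$\Gamma_{ij}=\sum_{r=1}^i\sum_{k=1}^j(T^{-1})_{rk},\qquad (T^{-1})_{rk}=\min(\xi_r,\xi_k)\bigl(1-\tau h\max(\xi_r,\xi_k)\bigr)>0. \tag{4}$$

*Proof.* We have $u'''_{m+1}=-u'''_m$ if $x_m=L$, and $u'''_{m+1}=0$ otherwise. Thus $-u_m'''=w_mz_m$, and summation gives the formulas for $u'''_i$ and $u''_s$.

Also $u_0'=-u_1'$, while $u'_{m+1}$ equals $u_m'$, $-u_m'$ or $0$ when $t_m=1$, $3$ or $2$, respectively. Hence $T\boldsymbol u'=-\boldsymbol u'''$. The linear sequences $\xi_r$ and $1-\tau h\xi_r$ satisfy the left and right end conditions, respectively, and have Wronskian $1$. This gives $T^{-1}$, and summing the $u_r'$ gives $u_i$. ∎

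By (4), $\Gamma$ is symmetric positive definite. Evaluating the sums gives
$$h^3\Gamma_{ij}=G(x_i,x_j)+\frac{h^2}6\min(x_i,x_j), \tag{5}$$
where $G$ is the symmetric kernel with
$$G(x,y)=\frac{y^2(3x-y)}6-\frac{\tau x^2y^2}4\qquad(y\le x).$$

The map $F$ sends the box $[\boldsymbol 0,F(\boldsymbol 0)]$ into itself, so it has a fixed point $\boldsymbol u^*$. The matrix $\operatorname{diag}(w_j)A=\Gamma^{-1}$ for CF, and $A$ itself for CC, is symmetric positive definite. Since $f'\le0$, the fixed point is unique and the eigenvalues of $J$ are real and nonnegative.

For CC, uniqueness makes $\boldsymbol u^*$ symmetric. Adding a Perron vector of $J(\boldsymbol u^*)$ to its reflection gives a symmetric Perron vector, so $\rho_n$ can be computed on symmetric vectors. We write
$$q_j=h^4f(u_j^*),\qquad p_j=(u^*)'_j,\qquad M_j=(u^*)''_j .$$
By Lemma 2.1, the sequence $p_1,\dots,p_m$ is positive and concave, and $M_m\le0$.

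For the limit problem, let $H$ consist of the functions $v\in H^2(0,L)$ with $v(0)=v'(0)=0$, and also $v'(L)=0$ for CC. Give it the norm $\|v\|^2=\int_0^L(v'')^2$. Then $G$ is the Green's function, that is, the reproducing kernel of $H$. Equation (1) becomes $\phi=\mathcal Gf(\phi)$, where $\mathcal Gz=\int_0^LG(\cdot,y)z(y)\,dy$.

**Lemma 2.2.** *For every law, this equation has a unique solution $\phi$, and $\max_j|u_j^*-\phi(x_j)|\to0$. With $c=-f'(\phi)$,*
$$\rho(f)=\lim_{n\to\infty}\rho_n(f)=\sup_{0\ne v\in H}\frac{\int_0^Lcv^2}{\|v\|^2}. \tag{6}$$
*The function $s\mapsto\rho(sf)$ is continuous for $s>0$ and tends to $0$ as $s\to0$.*

*Proof.* Two solutions satisfy $\|\phi_1-\phi_2\|^2=\int(f(\phi_1)-f(\phi_2))(\phi_1-\phi_2)\le0$, so they coincide. By (5) and $0<f\le f(0)$, the linear interpolants of $\boldsymbol u^*$ are uniformly bounded and uniformly Lipschitz. Every subsequential limit solves the integral equation, which proves existence and convergence.

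Put $a_j=(-w_jf'(u_j^*))^{1/2}$. Then $\rho_n$ is the $L^2$ operator norm of the kernel equal to $a_ih^3\Gamma_{ij}a_j$ on $(x_{i-1},x_i]\times(x_{j-1},x_j]$. These kernels converge boundedly almost everywhere, hence in $L^2$, to $\sqrt{c(x)}\,G(x,y)\sqrt{c(y)}$. The operator norm of this limit is the supremum in (6).

The same compactness and uniqueness argument shows that the solution for $sf$ depends continuously on $s\ge0$ in the uniform norm. The last assertion then follows from (6). ∎

**Lemma 2.3.** *For Grob's law, $p_j\le3hK^{1/4}$ for $1\le j\le m$.*

*Proof.* Fix $0\le s<m$ and put $t=p_{s+1}$. Since the $p_j$ are positive and concave, $u^*_{s+k}-u_s^*\ge kt/2$ for $s+k\le m$. By (3),
$$M_s\le q_s\sum_{k\ge1}ke^{-kt/2}=\frac{q_s-q_{s+1}}{4\sinh^2(t/4)\,(1-e^{-t})}.$$
The denominator is at least $\frac{t^2}4\left(1+\frac{t^2}{48}\right)\frac t{1+t}\ge\frac{t^3}{20}$. Hence $4p_{s+1}^3M_s\le80(q_s-q_{s+1})$.

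We have $p_1^4\le4p_1^3M_0$, and $p_{s+1}^4-p_s^4\le4p_{s+1}^3M_s$ for $s\ge1$. Summation gives $p_j^4\le80q_0=80h^4K$. ∎

## 3 The case of clamped-free ends

We begin with a family of laws that drop abruptly. The construction applies to both boundary conditions.

**Lemma 3.1.** *For $0<a<L$, there are laws $f_\delta$ such that*
$$\liminf_{\delta\to0}\rho(f_\delta)\ge\frac{4-3\tau a}{2(1-\tau a)}.$$

*Proof.* Choose a smooth nonincreasing function $q_\delta$ that equals $1$ on $[0,a-\delta]$ and $\delta$ on $[a,L]$. The function $\phi_\delta=\mathcal Gq_\delta$ has positive derivative on $(0,L)$. Define $f_\delta(\phi_\delta(x))=q_\delta(x)$, and continue $f_\delta$ by the constant $\delta$. This is a law, because $q_\delta$ is constant near both ends. Its solution is $\phi_\delta$, and $c=-q_\delta'/\phi_\delta'$.

As $\delta\to0$, the measure $-q_\delta'\,dx$ tends to the unit mass at $a$. Also $\phi_\delta'$ converges uniformly to a continuous function whose value at $a$ is
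$$\int_0^a\partial_xG(a,y)\,dy=\frac{a^3(1-\tau a)}6.$$
Now take $v=G(\cdot,a)$ in (6), and use $\|v\|^2=v(a)=a^3/3-\tau a^4/4$. ∎

**Theorem 3.2.** *For CF, every law satisfies $\rho(f)\le2$, and the constant $2$ is best possible.*

*Proof.* Put $q=f(\phi)$. Then $c\phi'=-q'$, and $\phi''(s)=\int_s^1(x-s)q(x)\,dx>0$ for $s<1$. For $v\in H$ and $x<1$, the Cauchy–Schwarz inequality gives
$$v(x)^2=\Bigl(\int_0^x(x-s)v''(s)\,ds\Bigr)^2\le\phi'(x)\int_0^x(x-s)^2\frac{v''(s)^2}{\phi''(s)}\,ds.$$
Multiply by $c(x)$, integrate, and exchange the order of integration. Since
$$\int_s^1(x-s)^2(-q'(x))\,dx=2\phi''(s)-(1-s)^2q(1)\le2\phi''(s),$$
we obtain $\int cv^2\le2\|v\|^2$. Sharpness is Lemma 3.1 with $\tau=0$. ∎

For Grob's law, the argument has a version on every grid.

**Theorem 3.3.** *For CF and Grob's law, $\rho_n\le2+\frac32h^2\sqrt K$ for all $n\ge5$ and $K>0$.*

*Proof.* Put $\sigma_0=\frac12$ and $\sigma_s=1$ for $s\ge1$. For any vector $\boldsymbol v$, summation and (3) give
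$$v_j=\sum_{s=0}^{j-1}\sigma_s(j-s)v_s'',\qquad \sum_{j=1}^nw_jv_j(A\boldsymbol v)_j=\sum_{s=0}^{n-1}\sigma_s(v_s'')^2.$$
For $s<n$ we have $M_s=\sum_{j>s}w_j(j-s)q_j>0$. Thus $p_j=\sum_{s<j}\sigma_sM_s$ increases with $j$, and
$$v_j^2\le p_j\sum_{s<j}\sigma_s(j-s)^2\frac{(v_s'')^2}{M_s}.$$
Let $C=2+p_n^2/6$. We claim that, for $0\le s<n$,
$$\sum_{j>s}w_j(j-s)^2p_jq_j\le CM_s. \tag{7}$$
Given (7), we get $\sum w_jq_jv_j^2\le C\sum w_jv_j(A\boldsymbol v)_j$. Hence $\rho_n\le C$, and Lemma 2.3 gives the theorem.

To prove (7), fix $s$ and write $k=j-s$. The numbers $\beta_j=p_j/(e^{p_j}-1)$ decrease with $j$ and satisfy
$$q_{j-1}\beta_j=q_j(p_j+\beta_j),\qquad p_j+2\beta_j=p_j\coth(p_j/2)\le C.$$
Put $\Phi_s=0$ and $\Phi_j=k(k+1)q_j\beta_j$ for $j>s$. Then
$$\Phi_{j-1}-\Phi_j\ge q_j\bigl[k(k-1)(p_j+\beta_j)-k(k+1)\beta_j\bigr]\ge q_j(k^2p_j-Ck).$$
So all partial sums of $q_j(k^2p_j-Ck)$ starting at $j=s+1$ are nonpositive. Averaging those that end at $n-1$ and at $n$ gives (7). ∎

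## 4 The case of clamped-clamped ends

Without a further assumption on the law, there is no bound.

**Theorem 4.1.** *For CC, $\sup_f\rho(f)=\infty$.*

*Proof.* Let $a\to\frac12$ in Lemma 3.1. ∎

Convexity restores a bound.

**Theorem 4.2.** *For CC, every convex law and every $n\ge5$,*
$$\rho_n\le3+\max_{1\le j\le m}\frac{f(u^*_{j-1})}{f(u_j^*)}. \tag{8}$$
*In particular, $\rho(f)\le4$. For Grob's law, $\rho_n\le3+e^{3hK^{1/4}}$.*

*Proof.* The last two assertions follow from (8) by Lemmas 2.2 and 2.3. To prove (8), assume $\rho_n>0$ and put $b_i=-h^4f'(u_i^*)/\rho_n$. By convexity,
$$b_1\ge\dots\ge b_m\ge0,\qquad \rho_nb_ip_i\le q_{i-1}-q_i. \tag{9}$$

(i) *Construction of the test vector.* Let $\boldsymbol\psi\ge\boldsymbol0$ be a symmetric Perron vector of $J(\boldsymbol u^*)$. It solves
$$v'''_{i+1}-v_i'''=b_iv_i,\qquad1\le i\le m. \tag{10}$$
Lemma 2.1 gives $\psi_i'>0$ and $\psi_i'''\le0$ for these $i$. Let $\chi$ be the solution of (10) with $\chi_{-1}=\chi_0=\chi_1=0$ and $\chi_2=1$. By induction, $\chi_i'\ge0$ and $\chi_i'''\ge1$.

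Write $v_i=(\psi_i,\chi_i)\in\mathbb R^2$, and let $\wedge$ denote the determinant of two vectors. Define
$$W_i=v_i\wedge v_i',\quad Z_i=v_i\wedge v_i'',\quad X_i=v_i'\wedge v_i'',\quad Y_i=v_i'\wedge v_i''',\quad P_i=v_i''\wedge v_i'''.$$
The signs just found give $Y_i>0$ for $1\le i\le m$. Since $v_0=0$ and $v_0''=2v_1'=-2v_0'$, we have $X_0=Z_0=W_1=0$ and $P_1=2Y_1$.

Both $X_i$ and $v_i\wedge v'''_{i+1}$ vanish at $i=0$ and have increments $Y_i$, so they are equal. Taking differences and using (10), we find for $1\le i\le m$ that
$$X_i-X_{i-1}=Y_i,\qquad Z_i-Z_{i-1}=X_i+X_{i-1},\qquad W_{i+1}-W_i=Z_i, \tag{11}$$
$$Y_{i+1}-Y_i=P_i-b_iW_{i+1}=P_{i+1}-b_iW_i. \tag{12}$$
In particular, $X_i>0$, $Z_i>0$ and $W_i\ge0$ for these $i$.

(ii) *An inequality for $T\boldsymbol Y$.* We claim that
$$(T\boldsymbol Y)_i\le b_i(w_iZ_i+Z_{i-1}),\qquad1\le i\le m. \tag{13}$$
For $i=1$, (12) gives $3Y_1-Y_2=b_1W_2=b_1Z_1$. For $2\le i\le m$, (12) and (9) give
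$$-Y_{i-1}+2Y_i-Y_{i+1}=b_iW_{i+1}-b_{i-1}W_{i-1}\le b_i(Z_i+Z_{i-1}). \tag{14}$$
This proves (13) for $i<m$.

If $x_m<L$, symmetry gives $\psi'_{m+1}=\psi'''_{m+1}=0$. Then $Y_{m+1}=0$, and (14) is (13) for $i=m$.

If $x_m=L$, then $\psi'_{m+1}=-\psi_m'=\psi_m''/2$ and $\psi'''_{m+1}=-\psi_m'''=b_m\psi_m/2$. Hence $Y_m+Y_{m+1}=-b_mZ_m/2$. Adding this to (14) gives (13) for $i=m$.

(iii) *Testing the nonlinear system.* Put $S=\sum_{j=1}^m w_jq_jX_j>0$. By (11) and (3),
$$S=\sum_{i=1}^mY_i\sum_{j=i}^mw_jq_j=\boldsymbol Y^tT\boldsymbol p=\boldsymbol p^tT\boldsymbol Y.$$
Therefore (13) and (9) yield
$$\rho_nS\le\sum_{i=1}^m(q_{i-1}-q_i)(w_iZ_i+Z_{i-1}).$$
By (11), $Z_i=X_i+2\sum_{j<i}X_j$. The coefficient of $X_j$ in $w_iZ_i+Z_{i-1}$ is thus $0$ for $i<j$, is $w_j$ for $i=j$, and is at most $4$ for $i>j$. Consequently,
$$\rho_nS\le\sum_{j=1}^mX_j\bigl[w_j(q_{j-1}-q_j)+4(q_j-q_m)\bigr]\le\sum_{j=1}^mw_jX_j(q_{j-1}+3q_j).$$
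Division by $S$ proves (8). ∎

The constant $4$ is approached by laws that are linear on the range of the solution.

**Theorem 4.3.** *For CC, the supremum of $\rho(f)$ over convex laws equals $4$.*

*Proof.* Put $D_\pm(s)=\sin s\cosh s\pm\cos s\sinh s$, and let $s_1\in(\pi/2,\pi)$ be the first positive zero of $D_+$. For $\pi/2<s<s_1$, define
$$y(z)=D_+(s)\cos z\cosh z+D_-(s)\sin z\sinh z.$$
This function is even and satisfies $y''''=-4y$ and $y'(s)=0$. Both coefficients are positive, so $y>0$ on $[0,\pi/2]$. Since $D_+(s_1)=0<D_-(s_1)$, we also have $y>0$ on $[\pi/2,s]$ when $s$ is close to $s_1$.

For such $s$, the function
$$\phi(x)=1-\frac{y(s(1-2x))}{y(s)}$$
satisfies the CC conditions and $\phi''''=64s^4(1-\phi)>0$. Thus $0\le\phi<1$. Let $f(t)=64s^4(1-t)$ for $t\le\max\phi$, and continue $f$ by the decaying exponential with the same value and slope. This is a convex law with solution $\phi$ and $c\equiv64s^4$.

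With $z=s_1(1-2x)$, the function $v=\cos z\cosh s_1-\cosh z\cos s_1$ satisfies the CC conditions, because $D_+(s_1)=0$. It also satisfies $v''''=16s_1^4v$. By (6), $\rho(f)\ge4(s/s_1)^4$, which tends to $4$ as $s\to s_1$. The upper bound is Theorem 4.2. ∎

## 5 Convergence of the relaxed iteration

For CF, let $\Lambda=2$ and let $\mathcal F$ be the class of all laws. For CC, let $\Lambda=4$ and let $\mathcal F$ be the class of convex laws.

A cycle of $k$ steps of (2) with parameters $\omega_1,\dots,\omega_k$ has Jacobian $\Pi(J(\boldsymbol u^*))$ at the solution, where
$$\Pi(t)=\prod_{i=1}^k\bigl(1-\omega_i(1+t)\bigr).$$
The spectral radius $r_n(f)$ of this Jacobian is the local convergence factor of the cycle.

**Theorem 5.1.** *For parameters chosen independently of $f$ and $n$,*
$$\sup_{f\in\mathcal F}\ \limsup_{n\to\infty}r_n(f)=\max_{0\le t\le\Lambda}|\Pi(t)|\ \ge\ \frac1{C_k(1+2/\Lambda)},$$
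*where $C_k$ is the Chebyshev polynomial of degree $k$. Equality is attained for suitable parameters.*

*Proof.* The spectrum of $J(\boldsymbol u^*)$ lies in $[0,\rho_n]$ and contains $\rho_n$. By Theorems 3.2 and 4.3, $\sup_{\mathcal F}\rho=\Lambda$. The class $\mathcal F$ is closed under positive scaling, so Lemma 2.2 shows that $\rho$ takes every value in $(0,\Lambda)$. This proves the identity.

Since $\Pi(-1)=1$, the inequality is the classical extremal property of Chebyshev polynomials, used in the same way in [7]. Equality holds when the numbers $1/\omega_i$ are the Chebyshev nodes of $[1,1+\Lambda]$. ∎

In particular, if $\omega<2/(1+\Lambda)$, then for each $f\in\mathcal F$ the iteration converges locally on all sufficiently fine grids. If $\omega>2/(1+\Lambda)$, then for some $f\in\mathcal F$ the solution is unstable on all sufficiently fine grids. Table 1 lists the resulting constants.

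**Table 1.** Sharp worst-case constants for local convergence as $h\to0$.

| | CF, all laws | CC, convex laws |
|---|---|---|
| Stability threshold for $\omega$ | $2/3$ | $2/5$ |
| Best fixed $\omega$ | $1/2$ | $1/3$ |
| Its convergence factor | $1/2$ | $2/3$ |
| Infimum of the factor per step over all cycles | $2-\sqrt3$ | $(3-\sqrt5)/2$ |

Grob's law itself obeys the following lower bounds.

**Theorem 5.2.** *For Grob's law and either boundary condition:*

(a) $\limsup_{K\to\infty}\rho(f)\ge5/3$.

(b) *On every grid, $\rho_ne^{\rho_n}\ge h^4K/3$. Hence $\boldsymbol u^*$ is an unstable fixed point of (2) if $h^4K>(6/\omega)e^{2/\omega}$.*

*Proof.* (a) The operator $\mathcal Jv=\mathcal G(cv)$ is self-adjoint on $H$, with spectrum in $[0,\rho]$. The implicit function theorem, applied to $\phi=K\mathcal Ge^{-\phi}$, gives $K\partial_K\phi=(I+\mathcal J)^{-1}\phi$. Therefore
$$K\partial_K\|\phi\|^2\ge\frac2{1+\rho}\|\phi\|^2.$$
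If $\rho\le r$ for all large $K$, then $\|\phi\|^2$ grows at least as fast as a positive multiple of $K^{2/(1+r)}$.

On the other hand, $\phi$ minimizes the convex functional $\frac12\|v\|^2+K\int_0^Le^{-v}$ on $H$. Put $\delta=K^{-1/4}$, and take $v\in H$ with
$$v'(x)=\delta^{-1}\min(x/\delta,1)(1-\tau x).$$
Then $\|v\|^2=O(\delta^{-3})$ and $v(x)\ge x/(2\delta)-1$. Hence $\|\phi\|^2=O(K^{3/4})$. This forces $2/(1+r)\le3/4$, that is, $r\ge5/3$.

(b) Since $-f'=f$ and $u_j^*\ge u_1^*$, we have $J(\boldsymbol u^*)\boldsymbol u^*\ge u_1^*\boldsymbol u^*$. Thus $\rho_n\ge u_1^*$. Also $u_1^*\ge\Gamma_{11}h^4Ke^{-u_1^*}$ and $\Gamma_{11}\ge1/3$, which gives the first assertion. Under the stated condition $\rho_n>2/\omega$, so the eigenvalue $1-\omega(1+\rho_n)$ is less than $-1$. ∎

We now show that a fixed $\omega$ does reach loads of order $h^{-4}$, without a starting vector close to the solution. Let $\mathcal C=\{A^{-1}\boldsymbol z:\boldsymbol z>\boldsymbol0\}$, with $\boldsymbol z$ symmetric for CC.

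**Lemma 5.3.** *Let $f$ be a convex law and put $K=|f'(0)|$. For either boundary condition and every $\boldsymbol u\in\mathcal C$,*
$$J(\boldsymbol u)\boldsymbol u\le19F(\boldsymbol u)+\tfrac12h^4K\boldsymbol u.$$

*Proof.* Put $\pi_i=\sum_{r\le i}(1-\tau h\xi_r)=i-\tau hi^2/2$. By (4), $(T^{-1})_{rk}/\xi_k$ is nonincreasing in $k$, and $(T^{-1})_{rk}/(1-\tau h\xi_r)$ is nondecreasing in $r$. Ratios of partial sums inherit these properties. Thus $\Gamma_{ij}/j^2$ is nonincreasing in $j$, and $u_i/\pi_i$ is nondecreasing in $i$. For $j\le a\le m$ we have $\tau ha\le1$, and hence
$$u_j/u_a\le\pi_j/\pi_a\le1-(1-j/a)^2.$$

Fix $a\ge2$ and put $d_j=1-20(1-j/a)^2$ for $j\le a$. Then $20u_j-19u_a\le u_ad_j$, and
$$\sum_{j=1}^aj^2d_j=-\frac{(a+1)(a-2)(2a^2-a+2)}{6a}\le0.$$
The $d_j$ increase, and the positive weights $e_j=w_j\Gamma_{ij}/j^2$ are nonincreasing. If $j_0$ is the first index with $d_{j_0}>0$, then $e_jd_j\le e_{j_0}d_j$ for all $j\le a$. Therefore $\sum_{j\le a}w_j\Gamma_{ij}d_j\le0$, which gives
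$$\sum_{j\le a}w_j\Gamma_{ij}u_j\le19\sum_{j\le a}w_j\Gamma_{ij}(u_a-u_j). \tag{15}$$
For $a=1$ we use instead the estimate $\Gamma_{i1}u_1=\pi_iu_1/2\le u_i/2$.

Put $c_j=-f'(u_j)$ for $j\le m$, $c_{m+1}=0$, and $\nu_a=c_a-c_{a+1}$. By convexity, $0\le\nu_a\le K$ and
$$\sum_{a\ge j}\nu_a=c_j,\qquad \sum_{a\ge j}\nu_a(u_a-u_j)=\sum_{k=j+1}^mc_k(u_k-u_{k-1})\le f(u_j).$$
Multiplying the estimate for each $a$ by $h^4\nu_a$ and summing proves the lemma. ∎

**Theorem 5.4.** *Let $f$ be a convex law with $h^4|f'(0)|\le38$, and let $0<\omega\le1/250$. For either boundary condition, the iteration (2) started at $\boldsymbol u^0=F(\boldsymbol0)$ satisfies*
$$\|\boldsymbol u^\ell-\boldsymbol u^*\|_\infty\le f(0)(1-\omega)^\ell,\qquad\ell\ge0.$$

*Proof.* Let $\mathcal D=\{\boldsymbol u\in\mathcal C:F(\boldsymbol u)\le23\boldsymbol u\}$. This set contains $\boldsymbol u^0$, because $F$ is nonincreasing.

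Take $\boldsymbol u\in\mathcal D$ and $0\le t\le1/250$, and put $\boldsymbol v=(1-t)\boldsymbol u+tF(\boldsymbol u)\in\mathcal C$. By Lemma 5.3, the vector $\boldsymbol g(\theta)=F(\theta\boldsymbol u)+\boldsymbol u$ satisfies $-\theta\,d\boldsymbol g/d\theta\le19\boldsymbol g$ for $0<\theta\le1$. Hence
$$\boldsymbol g(1-t)\le(1-t)^{-19}\boldsymbol g(1)\le(1+21t)\boldsymbol g(1).$$
Since $\boldsymbol v\ge(1-t)\boldsymbol u$, it follows that $F(\boldsymbol v)\le F(\boldsymbol u)+21t(F(\boldsymbol u)+\boldsymbol u)$. Therefore
$$23\boldsymbol v-F(\boldsymbol v)\ge(23-44t)\boldsymbol u-(1-2t)F(\boldsymbol u)\ge2t\boldsymbol u.$$
Thus $\boldsymbol v\in\mathcal D$. Lemma 5.3 now gives $J(\boldsymbol v)\boldsymbol v\le456\boldsymbol v$, so the spectral radius of $J(\boldsymbol v)$ is at most $456$.

Use the norm $\|\boldsymbol y\|_E^2=h^{-3}\boldsymbol y^t\Gamma^{-1}\boldsymbol y$ on $\mathbb R^m$. In its inner product all the matrices $J(\cdot)$ are self-adjoint and nonnegative. The residual $R(\boldsymbol u)=F(\boldsymbol u)-\boldsymbol u$ satisfies
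$$R(\boldsymbol u+\omega R(\boldsymbol u))=\bigl(I-\omega(I+\bar J)\bigr)R(\boldsymbol u), \tag{16}$$
where $\bar J$ is the average of $J$ over the step. The matrix in (16) has spectrum in $[1-457\omega,\,1-\omega]$, so its norm is at most $1-\omega$.

Averaging $J$ between $\boldsymbol u^*$ and $\boldsymbol u$ likewise gives $\|\boldsymbol u-\boldsymbol u^*\|_E\le\|R(\boldsymbol u)\|_E$. Finally, $0<h^3\Gamma_{ij}\le1$ and $h\sum w_j\le1$ imply
$$\|\boldsymbol y\|_\infty\le\|\boldsymbol y\|_E,\qquad\|h^4A^{-1}\boldsymbol z\|_E\le\|\boldsymbol z\|_\infty.$$
In particular $\|R(\boldsymbol u^0)\|_E\le f(0)$, which completes the proof. ∎

The small parameter can serve as a safeguard for a larger one, $\omega_*$. At each step, try $\omega_*$. Accept the result if it lies in $\mathcal D$ and multiplies $\|R\|_E$ by at most $249/250$. Otherwise use $\omega=1/250$.

**Corollary 5.5.** *Consider Grob's law with $hK^{1/4}\le1/10$. Take $\omega_*=1/2$ for CF and $\omega_*=1/3$ for CC. The safeguarded iteration started at $F(\boldsymbol0)$ satisfies $\|\boldsymbol u^\ell-\boldsymbol u^*\|_\infty\le K(249/250)^\ell$ and eventually uses only $\omega_*$. Its asymptotic convergence factor is at most $0.51$ for CF and $0.79$ for CC.*

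*Proof.* The error bound follows from the proof of Theorem 5.4. Theorems 3.3 and 4.2 give $\rho_n\le2.015$ and $\rho_n\le4.35$, respectively. As $\boldsymbol u^\ell\to\boldsymbol u^*$, the norm of the matrix in (16) for the trial step tends to a value at most $\max\{1-\omega_*,\ \omega_*(1+\rho_n)-1\}$. This is below $0.51$ and $0.79$, respectively. The trial vectors lie in $\mathcal C$ and tend to $\boldsymbol u^*$, where $F(\boldsymbol u^*)<23\boldsymbol u^*$. So they are eventually accepted. ∎

## 6 Numerical values of the bounds

Table 2 compares upper bounds for $\rho_n$ under Grob's law. The estimate $h^4K\|A^{-1}\|_\infty$ of [1] bounds the Jacobian at every nonnegative vector, whereas Theorems 3.3 and 4.2 concern the solution. The entries are evaluations of the formulas, not results of running the iteration.

**Table 2.** Upper bounds for $\rho_n$ with $h=1/100$ (rounded).

| $K$ | CF, from [1] | CF, Theorem 3.3 | CC, from [1] | CC, Theorem 4.2 |
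|---|---|---|---|---|
| $10^4$ | $1.25\times10^3$ | $2.02$ | $26.1$ | $4.35$ |
| $10^5$ | $1.25\times10^4$ | $2.05$ | $261$ | $4.71$ |
| $10^6$ | $1.25\times10^5$ | $2.15$ | $2.61\times10^3$ | $5.59$ |

## 7 Conclusion

At the solution and in the limit $h\to0$, the estimates $K/8$ and $K/384$ for the spectral radius can be replaced by the constants $2$ and $4$. These are sharp over all laws for clamped-free ends and over convex laws for clamped-clamped ends. For Grob's law, a fixed relaxation extends the proved convergence range to $K\le38h^{-4}$, and no fixed relaxation remains stable on a range of larger order.

The constants $38$ and $1/250$ have not been optimized, and convergence from $F(\boldsymbol0)$ with $\omega=1/2$ or $1/3$ is proved only with the safeguard. The exact value of $\sup_K\rho$ for Grob's law also remains open. It lies in $[5/3,2]$ for CF and in $[5/3,4]$ for CC.
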